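# How Many Upstream Tasks Does Task-Robust Pre-Training Need? Tight Bounds for Grouping Smooth Strongly Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-robust pre-training merges fine-grained tasks into $T$ upstream tasks and minimizes the largest of the $T$ risks. Wang et al. (2023) built the groups by hand and proposed adaptive grouping as future work. We determine how much adaptive grouping can achieve for smooth, strongly convex risks with minimum zero and condition number $\kappa\ge20$, when the dimension and the number of fine-grained tasks are unrestricted. We compare the worst-case initial downstream risk with that of the best initialization. For the best partition and the best group weights, we find the worst-case ratio, and its excess over one, up to absolute constants for every $T$. One, two, three and four groups give ratios of order $\kappa$, $\kappa^{1/2}$, $\kappa^{2/5}$ and $\kappa^{4/11}$. The exponent for $T$ groups is $1/(3-2^{2-T})$, so no fixed number of groups beats $\kappa^{1/3}$. For $\epsilon\le1$, ratio $1+\epsilon$ takes $\Theta(\sqrt{\kappa/\epsilon})$ groups, and the unmodified minimax loss attains this order. If groups may overlap, the answer falls to $\Theta(\log(\kappa/\epsilon))$.

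## 1 Introduction

A pre-training corpus contains far more tasks than a training pipeline tracks separately. The tasks are therefore merged into a few groups, such as domains, modalities or parts of speech, and a balancing rule gives each group a weight. A downstream user, however, may care about a single task inside a large group. A small average risk on that group says little about this task.

Wang, Chen, Xie, Fang and Lin [1] call uniformly good downstream performance *downstream-task robustness*. Their method has two steps: form $T$ upstream tasks, then minimize the largest upstream risk. Their theory concerns the second step. When downstream losses are mixtures of smooth, strongly convex upstream losses, the minimax solution has the smallest worst-case initial risk. This risk is the quantity through which initialization enters their sample complexity bound [1, Proposition 5.1 and Theorem 5.4]. The first step is left to prior knowledge, and their conclusion suggests making it adaptive.

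This paper asks how far that suggestion can go. Downstream tasks are now mixtures of the fine-grained tasks. The designer knows all the risks and may choose any partition into $T$ groups and any group weights. A lower bound in this model applies to every procedure for finding a partition, combined with every balancing rule that converges to a minimizer of a weighted sum of group risks.

We make three contributions, all for smooth, strongly convex risks in unrestricted dimension. (i) We construct instances on which every partition and weighting is poor, and give a regrouping algorithm that matches them up to absolute constants for all $T$ and all $\kappa\ge20$. (ii) We show that $\Theta(\sqrt{\kappa/\epsilon})$ groups are necessary and sufficient for ratio $1+\epsilon\le2$. In this range, no such balancing rule needs fewer groups than the minimax loss by more than a constant factor. (iii) We show that overlapping groups reduce this number exponentially.

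## 2 Setup and Methodology

An *instance* with condition number $\kappa$ consists of expected risks $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, one for each fine-grained task. Each $f_i$ is $\mu$-strongly convex and $L$-smooth with $L/\mu\le\kappa$, and $\min f_i=0$. For nonzero $w\in\mathbb R_+^n$, write
$$f_w=\sum_iw_if_i,\qquad \theta_w=\arg\min_\theta f_w(\theta),\qquad v(w)=f_w(\theta_w),\qquad |w|=\sum_iw_i .$$
The downstream risks are the mixtures $f_\lambda$, with $\lambda$ in the probability simplex $\Delta_n$. The worst-case downstream risk of an initialization, and its optimum, are
$$F(\theta)=\max_{\lambda\in\Delta_n}f_\lambda(\theta)=\max_if_i(\theta),\qquad \mathrm{OPT}=\min_\theta F(\theta).$$
We require $\mathrm{OPT}>0$, since otherwise the tasks share a minimizer and every weighting is optimal.

A group $S\subseteq[n]$ defines the upstream risk $f_S=|S|^{-1}\sum_{i\in S}f_i$. Given a partition $\mathcal P$, minimax pre-training returns
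$$\theta_{\mathcal P}=\arg\min_\theta\max_{S\in\mathcal P}f_S(\theta).$$
Singleton groups give the task model of [1, Section 5].

Call $w$ *$T$-valued* if its entries take at most $T$ distinct values, where zero counts as a value. Choosing at most $T$ disjoint groups and their weights is the same as choosing a $T$-valued vector. We study
$$\rho(T,\kappa)=\sup_{\text{instances}}\ \min_{w\in\Delta_n\ T\text{-valued}}\frac{F(\theta_w)}{\mathrm{OPT}},\qquad
\rho_{\max}(T,\kappa)=\sup_{\text{instances}}\ \min_{|\mathcal P|\le T}\frac{F(\theta_{\mathcal P})}{\mathrm{OPT}},$$
where the suprema range over all $n$ and $d$.

By minimax duality, $\theta_{\mathcal P}=\theta_w$ for some $w$ that is constant on groups, so $\rho\le\rho_{\max}$. Every fixed point of the softmax weighted gradient descent of [1], run on the group risks at any temperature, also has this form.

**Theorem 2.1.** *For $\kappa\ge20$ and an integer $T\ge1$, put*
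$$\ell=\lceil\log_2\log_2\kappa\rceil,\qquad s=\max\{1,T-\ell\},\qquad y=\frac{\kappa}{s^2},\qquad \gamma_T=\frac1{3-2^{2-T}} .$$
*There are absolute constants $c,C>0$ such that*
$$c\min\{y,y^{\gamma_T}\}\ \le\ \rho(T,\kappa)-1\ \le\ C\min\{y,y^{\gamma_T}\}.$$

The main cases are as follows.

| Number of groups $T$ | $1$ | $2$ | $3$ | $4$ | $2\ell\le T\le\sqrt\kappa$ | $T\ge\sqrt\kappa$ |
|---|---|---|---|---|---|---|
| Order of $\rho-1$ | $\kappa$ | $\kappa^{1/2}$ | $\kappa^{2/5}$ | $\kappa^{4/11}$ | $(\kappa/T^2)^{1/3}$ | $\kappa/T^2$ |

**Corollary 2.2.** *For $\kappa\ge20$ and $0<\epsilon\le1$, the least $T$ with $\rho_{\max}(T,\kappa)\le1+\epsilon$ is $\Theta(\sqrt{\kappa/\epsilon})$. The same holds for $\rho$.*

All proofs are in Appendix B.

## 3 Algorithm

For upper bounds, we rescale the risks and the parameter so that $\mu=1$, $L=\kappa$ and $\mathrm{OPT}=1$.

Our algorithm uses a ladder of weights $0=a_0<a_1<\dots<a_J$. Task $i$ sits on a rung $j(i)$ and moves up when its risk is too large. Tasks on the top rung are stored in $b$ bins, each of capacity $M$. Bin $B$ has an extra weight $\nu_B\ge0$. The task weights and the potential are
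$$w_i=\frac1n+a_{j(i)}+\sum_{B\ni i}\nu_B,\qquad Q=\sum_ia_{j(i)}+M\sum_B\nu_B,\qquad \Psi=v(w)-2Q. \tag{1}$$
A bin is charged for its capacity, so an arriving task receives the bin's extra weight at no further cost.

> **Algorithm 1: Ladder Regrouping**
>
> **Input:** a target $R\ge1$, rungs $a_0,\dots,a_J$, and a number of bins $b$.
>
> Put every task on rung $0$ and set $M=\lceil R\rceil+1$. Then repeat:
>
> 1. Choose $\nu\ge0$ to maximize $\Psi$, and form $w$ as in (1).
> 2. If $F(\theta_w)\le12R$, return $w/|w|$.
> 3. Move a task with the largest risk at $\theta_w$ up one rung. If it reaches rung $J$, put it in a bin that is not full.

**Theorem 3.1.** *Suppose that $J,b\ge1$ and*
$$a_1\le\frac R\kappa,\qquad a_{j+1}-a_j\le\min\Big\{\frac{R^2}\kappa,\ 2R\sqrt{\frac{a_j}\kappa}\Big\}\quad(1\le j<J),\qquad bRa_J\ge1. \tag{2}$$
*Then Algorithm 1 is well defined and stops after at most $nJ$ moves. It returns a $(J+b)$-valued $w$ with $F(\theta_w)\le12R$.*

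For ratios close to one we use a different procedure. We round the optimal dual weights to a quadratically spaced grid, group the tasks by rounded weight, and then isolate the few tasks whose risk is still too large.

**Theorem 3.2.** *For every $\kappa\ge1$ and every integer $b\ge\sqrt{3\kappa}$,*
$$\rho_{\max}(3b,\kappa)\le1+\frac{3\kappa}{b^2}.$$

**Remark 3.3.** Theorem 3.2 uses the minimax loss exactly as in [1], whereas Algorithm 1 also chooses the group weights. Its output is the minimax solution for the shifted group risks $f_S-f_S(\theta_w)$. Indeed, their maximum vanishes at $\theta_w$, and for $|w|=1$ it is everywhere at least $f_w-v(w)\ge0$.

## 4 Hard Examples

Our main lower bound is built from families of tasks in which some member suffers a large risk unless every member receives enough weight. The only other escape is to spend many distinct weights on the family.

**Lemma 4.1.** *Let $\kappa\ge20$, $R>0$ and $\omega\in[1/\kappa,1]$, and let $m,h\ge1$ be integers. There are nonnegative, convex, $(\kappa/3)$-smooth functions $H,\Phi_1,\dots,\Phi_m$ on a Euclidean space, with $\Phi_i(0)=0$ and*
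$$H(0)\le C_1\Big(mR\sqrt{h\omega/\kappa}+hR\omega\Big) \tag{3}$$
*for an absolute constant $C_1$, that have the following property. Suppose $w\in\mathbb R^m_+$ has smallest entry $u\le\omega$ and takes at most $h$ distinct values in $[u,8u]$. Then the minimizer $x$ of*
$$\tfrac12\|x\|^2+H(x)+\sum_iw_i\Phi_i(x)$$
*satisfies $\max_i\Phi_i(x)\ge R$.*

In a probability vector, some member of a family of size $m$ has weight at most $1/m$. The lemma can therefore be used to force a weight into the interval $(\omega,1/m]$. We combine families whose intervals are disjoint, while keeping the sum of their costs (3) bounded.

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, in the setting of Theorem 2.1 and for $y\ge8$,*
$$\rho(T,\kappa)\ge y^{\gamma_T}/C_0-1.$$

A second example handles ratios close to one.

**Proposition 4.3.** *For $\kappa\ge20$ and $T\ge1$, there is an instance with $n=d=12T$ on which every $T$-valued $w\in\Delta_n$ satisfies*
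$$\frac{F(\theta_w)}{\mathrm{OPT}}\ge1+\min\Big\{\frac1{24},\ \frac{\kappa}{15000\,T^2}\Big\}.$$

**Remark 4.4.** The improvement over a single group depends on adaptivity. If $n\ge\kappa T$ and the partition is fixed before the risks are known, the worst-case ratio is $\Theta(\kappa)$, even with optimal group weights. Appendix C gives the example.

## 5 Explanation

The exponents come from the following estimate, which limits the risk of a task in terms of the effect of raising its weight.

**Lemma 5.1.** *Normalize as in Section 3. Let $|w|\ge1$, $\eta>0$ and $\Gamma=v(w+\eta e_i)-v(w)$. Then*
$$f_i(\theta_w)\le\Gamma\Big(\frac1\eta+\kappa\Big). \tag{4}$$
*If $w_i>0$, then also*
$$f_i(\theta_w)\le\Gamma\Big(\frac1\eta+\sqrt{\frac\kappa\eta}+2\sqrt{\frac\kappa{w_i}}\Big). \tag{5}$$

Informally, raising a weight by $\eta$ pays for itself in the potential when $\Gamma>2\eta$. For a task with risk well above $R$, inequality (4) allows a first step of size $R/\kappa$. Once the task has weight $a$, inequality (5) allows a step of size $R\sqrt{a/\kappa}$, up to a limit of $R^2/\kappa$. The resulting rungs are
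$$a_j=\frac{R^{\,2-2^{1-j}}}{\kappa},\qquad j\ge1. \tag{6}$$
A task with weight $1/R$ has risk $O(R)$. Solving $a_{T-1}=1/R$ gives $R=\kappa^{\gamma_T}$.

After about $\log\log\kappa$ rungs, the step size stops growing. A further $b$ rungs reach weight $bR^2/\kappa$, which at most $\kappa/(bR^2)$ tasks can have. These tasks fit into $b$ bins of size $R$ when $R^3=\kappa/b^2$. This is the cube-root regime.

The lower bounds rely on the groups being disjoint. With overlap, $T$ groups can produce $2^T$ distinct task weights, and the minimax loss can exploit this freedom.

**Proposition 5.2.** *Let $\kappa\ge20$ and $0<\epsilon\le1$. Suppose the groups may be arbitrary nonempty subsets of $[n]$. The least number of groups with which minimax pre-training can achieve ratio $1+\epsilon$ on every instance is $\Theta(\log(\kappa/\epsilon))$.*

## 6 Conclusion

We have determined the worst-case value of adaptive grouping in the strongly convex model of task-robust pre-training. A second group reduces the ratio from $\kappa$ to $\sqrt\kappa$. The next few groups, with suitable weights, bring the exponent close to $1/3$. Ratio two takes order $\sqrt\kappa$ disjoint groups, but only order $\log\kappa$ overlapping ones. It would be useful to test whether overlapping upstream tasks have a similar advantage in deep networks.

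---

*Supplementary Materials*

## A Related Work

**Minimax training and group discovery.** Minimax pre-training [1] is closely related to group distributionally robust optimization [2], whose connection with reweighting is studied in [3]. The closest earlier statement to ours is [1, Remark 5.2], which shows by example that one pooled group can be much worse than separate tasks. Just Train Twice [4] forms two groups by upweighting the errors of a first model. Later methods tune several group weights [5], group examples by difficulty [6], or learn latent groups [7]. Algorithm 1 shares the idea of upweighting hard examples with [4] and with boosting. We know of no earlier matching bounds for the best partition into a prescribed number of groups.

**Coresets and aggregation.** For $\kappa=1$, minimizing $F$ is the minimum enclosing ball problem. A $(1+\epsilon)$-coreset for that problem needs $\Theta(1/\epsilon)$ points in the worst case [8]. Theorem 3.2 shows that $O(1/\sqrt\epsilon)$ group averages suffice. Its proof borrows two ideas. The greedy step comes from coreset algorithms [8, 9]. The variance argument is a version of Maurey's proof of the approximate Carathéodory theorem (see [10]), with independent randomized rounding in place of sampling. Those results limit the number of nonzero weights, whereas we limit the number of distinct weights. Adaptive partitions are also used to aggregate scenarios in stochastic linear programming [11].

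**Doubly exponential grids.** The square-root recursion behind (6) has the same form as the one that sets batch lengths in batched bandits [12]. Here it arises from Lemma 5.1.

## B Proofs

### B.1 Upper Bounds

Throughout this subsection, $\mu=1$, $L=\kappa$ and $\mathrm{OPT}=1$, and $\theta^*$ minimizes $F$. We use three standard facts.

First, nonnegativity and smoothness give $\|\nabla f_i\|^2\le2\kappa f_i$. Substituting this into the smoothness inequality yields
$$\sqrt{f_i(\theta)}\le\sqrt{f_i(\theta')}+\sqrt{\kappa/2}\,\|\theta-\theta'\|. \tag{7}$$

Second, $v$ is positively homogeneous and nondecreasing in each coordinate, and $0\le v(w)\le f_w(\theta^*)\le|w|$. By Danskin's theorem, its gradient at $w\neq0$ is $(f_i(\theta_w))_i$.

Third, the minimax theorem gives
$$V(\mathcal P):=\min_\theta\max_{S\in\mathcal P}f_S(\theta)=\max\{v(w):w\in\Delta_n\text{ is constant on each group}\}\le1, \tag{8}$$
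and $\theta_{\mathcal P}=\theta_w$ for every maximizer $w$. For singleton groups we obtain $\lambda^*\in\Delta_n$ such that $\sum_i\lambda_i^*\nabla f_i(\theta^*)=0$, and $f_i(\theta^*)=1$ whenever $\lambda_i^*>0$.

#### B.1.1 Proof of Lemma 5.1

Put $\theta=\theta_w$, $\theta'=\theta_{w+\eta e_i}$, $A=f_i(\theta')$ and $D=f_w(\theta')-f_w(\theta)$. Then $\Gamma=\eta A+D$. Since $\nabla f_w(\theta)=0$,
$$D=\sum_jw_j\big[f_j(\theta')-f_j(\theta)-\langle\nabla f_j(\theta),\theta'-\theta\rangle\big].$$
By strong convexity, each bracket is at least $\frac12\|\theta-\theta'\|^2$. By convexity and smoothness, the $j$th bracket is also at least $\|\nabla f_j(\theta)-\nabla f_j(\theta')\|^2/(2\kappa)$. Hence
$$\|\theta-\theta'\|^2\le2D,\qquad w_i\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le2\kappa D.$$

By (7) and the Cauchy–Schwarz inequality,
$$f_i(\theta)\le(\sqrt A+\sqrt{\kappa D})^2\le(1/\eta+\kappa)(\eta A+D),$$
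which is (4). If $w_i>0$, convexity gives
$$f_i(\theta)\le A+\|\nabla f_i(\theta)\|\,\|\theta-\theta'\|\le A+\Big(\sqrt{2\kappa A}+\sqrt{2\kappa D/w_i}\Big)\sqrt{2D}.$$
Now (5) follows from $A\le\Gamma/\eta$, $2\sqrt{\eta AD}\le\Gamma$ and $D\le\Gamma$. ∎

#### B.1.2 Proof of Theorem 3.1

As long as the bins respect their capacity, $1\le|w|\le1+Q$, and so $\Psi\le1-Q$. In particular, the maximum in Step 1 is attained. Initially $\Psi\ge0$ at $\nu=0$, and Step 1 cannot decrease $\Psi$. We show by induction that Step 3 can be executed and increases $\Psi$.

After Step 1, the right derivative of $\Psi$ in each $\nu_B$ is nonpositive. Thus
$$\sum_{i\in B}f_i(\theta_w)\le2M\le6R.$$
The task $i$ chosen in Step 3 has risk greater than $12R$, so it is on a rung $j<J$. Moreover, $\Psi\ge0$ implies $Q\le1$. The top rung therefore holds at most $1/a_J\le bR<bM$ tasks, and some bin has room.

Let $\eta=a_{j+1}-a_j$, and suppose that $\Gamma=v(w+\eta e_i)-v(w)\le2\eta$. If $j=0$, then (4) and (2) give $f_i(\theta_w)\le2+2R$. If $j\ge1$, then $w_i\ge a_j$, and (5) and (2) give
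$$f_i(\theta_w)\le2+2\sqrt{\kappa\eta}+4\eta\sqrt{\kappa/a_j}\le2+2R+8R\le12R.$$
Both cases contradict the choice of $i$. Hence $\Gamma>2\eta$.

The move increases $Q$ by exactly $\eta$. It increases $v(w)$ by at least $\Gamma$, since any extra bin weight can only increase $v$. So $\Psi$ increases.

Each task moves at most $J$ times, so the algorithm stops. Its weights take at most one value for each rung below $J$ and one for each bin. ∎

#### B.1.3 Proof of Theorem 3.2

**Lemma B.1.** *Let $W_1,\dots,W_n$ be independent, nonnegative, finitely supported random variables with $\mathbb EW_i=\lambda_i^*$ and $\operatorname{Var}W_i\le\zeta\lambda_i^*$. For some nonzero outcome $W$, the vector $\bar w=W/|W|$ satisfies*
$$f_{\bar w}(\theta)\ge1-\sqrt{2\kappa\zeta}\,\|\theta-\theta^*\|+\tfrac12\|\theta-\theta^*\|^2\quad\text{for all }\theta.$$
*In particular, $v(\bar w)\ge1-\kappa\zeta$.*

*Proof.* Put $g_i=\nabla f_i(\theta^*)$, so that $\|g_i\|^2\le2\kappa$ and $\sum_i\lambda_i^*g_i=0$. Independence gives
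$$\mathbb E\Big\|\sum_iW_ig_i\Big\|^2\le2\kappa\zeta\le2\kappa\zeta\,\mathbb E|W|^2.$$
The outcome $W=0$ contributes nothing to either expectation, and $W\ne0$ with positive probability. Hence some nonzero outcome has $\|\nabla f_{\bar w}(\theta^*)\|^2\le2\kappa\zeta$. Its support lies in that of $\lambda^*$, so $f_{\bar w}(\theta^*)=1$. Strong convexity finishes the proof. ∎

*Rounding.* Keep the entries of $\lambda^*$ that exceed $1/b$. There are at most $b-1$ of them. Round every other entry, independently and without bias, to one of its two neighbours in the grid $\{k^2/b^3:0\le k\le b\}$. If $\lambda_i^*=t/b^3$ with $k^2\le t\le(k+1)^2$, the variance is
$$\frac{(t-k^2)\big((k+1)^2-t\big)}{b^6}=\frac{t-\big(t-k(k+1)\big)^2}{b^6}\le\frac{\lambda_i^*}{b^3}.$$
Every outcome is $2b$-valued. By Lemma B.1 and (8), some partition $\mathcal P_0$ with at most $2b$ groups has $V(\mathcal P_0)\ge1-\kappa/b^3$.

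*Splitting.* Put $\epsilon=3\kappa/b^2\le1$ and $\eta=\epsilon/(2\kappa)\le1/2$. Suppose that $f_i(\theta_{\mathcal P})>1+\epsilon$ for a partition $\mathcal P$, and let $w$ be a maximizer in (8). Form $\mathcal P'$ by making $i$ a singleton. Then $(w+\eta e_i)/(1+\eta)$ is feasible in (8) for $\mathcal P'$. By (4) and $V(\mathcal P)\le1$,
$$V(\mathcal P')-V(\mathcal P)>\frac\eta{1+\eta}\Big(\frac{1+\epsilon}{1+\kappa\eta}-1\Big)=\frac{\eta}{1+\eta}\cdot\frac{\epsilon}{2+\epsilon}\ge\frac{\epsilon^2}{9\kappa}=\frac\kappa{b^4}.$$
Starting from $\mathcal P_0$, a sequence of $b$ such splits would give $V>1$, which is impossible. So after fewer than $b$ splits we reach a partition with $F(\theta_{\mathcal P})\le1+\epsilon$. ∎

### B.2 Lower Bounds

#### B.2.1 Proof of Lemma 4.1

Put $\Lambda=\kappa/3$. The space is a product of blocks, each a copy of $\mathbb R^m$. Each of $H,\Phi_1,\dots,\Phi_m$ is a sum with one nonnegative, convex, $\Lambda$-smooth term per block. The minimization therefore separates over blocks, and it suffices to find one block in which a term of some $\Phi_i$ is at least $R$.

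*The base block.* Let $\beta^2=32R/\Lambda$. The term of $H$ is $\frac12\|x-\beta\mathbf 1\|^2$, and the term of $\Phi_i$ is $\frac\Lambda2x_i^2$. The minimizer has $x_i=\beta/(2+\Lambda w_i)$. If $u\le2/\Lambda$, an index of smallest weight has $\frac\Lambda2x_i^2\ge\Lambda\beta^2/32=R$. This block contributes
$$16mR/\Lambda\le48mR\sqrt{\omega/\kappa}$$
to $H(0)$.

*The other blocks.* We use one block for each $a\in\{\omega/2,\omega/4,\dots\}$ with $a\ge1/\Lambda$. If $2/\Lambda<u\le\omega$, one of these values satisfies $a<u\le2a$. For the block $a$, define
$$G=\big(R\sqrt{h\Lambda/a}\big)^{1/2},\qquad q=\frac G\Lambda,\qquad r=\frac RG,\qquad \sigma_0=4aG,$$
$$X_0=2mq+2rh\Big(1+\frac{2rm}{aG}\Big),\qquad \pi_i=1+\frac im.$$
Since $a\Lambda\ge1$, both $q$ and $r$ are at most $aG$. Let
$$\phi(t)=\int_0^t\min\{G,\Lambda\xi_+\}\,d\xi,\qquad p(X)=\int_X^\infty\Big(\sigma_0-\frac\Lambda{4m}(\xi-X_0)_+\Big)_+d\xi.$$
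The term of $\Phi_i$ is $\phi(x_i)$, and the term of $H$ is $p(\langle\pi,x\rangle)$. Both are nonnegative and convex. Both are $\Lambda$-smooth, the second because $\|\pi\|^2\le4m$.

Using $a\le1$, the contribution of this block to $H(0)$ is
$$p(0)=\sigma_0X_0+\frac{2m\sigma_0^2}\Lambda
=\frac{8maG^2}\Lambda+8hRa+\frac{16hmR^2}{G^2}+\frac{32ma^2G^2}\Lambda
\le56mR\sqrt{\frac{ha}\Lambda}+8hRa.$$
Summing these geometric series over $a$ and adding the base block proves (3).

*The minimizer in the block with $a<u\le2a$.* Put $\sigma=-p'(\langle\pi,x\rangle)\in[0,\sigma_0]$. Stationarity reads
$$x_i+w_i\phi'(x_i)=\sigma\pi_i\qquad(1\le i\le m). \tag{9}$$
Suppose that $\phi(x_i)<R$ for all $i$. Since $\phi(t)\ge G(t-q)$, we have $x_i<q+r$ for all $i$. At an index of smallest weight, (9) gives
$$\sigma<q+r+2aG\le\sigma_0.$$
By the definition of $p$, this forces $\langle\pi,x\rangle>X_0$.

Now let $I=\{i:x_i>q\}$. For $i\in I$, equation (9) becomes $x_i=\sigma\pi_i-w_iG>0$. Since $\pi_i\le2$, it follows that
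$$w_i<2\sigma/G<8a<8u,\qquad \sigma>w_iG/2>aG/2.$$
Thus the weights take at most $h$ values on $I$. If $i,j\in I$ have the same weight, then $\sigma|i-j|/m=|x_i-x_j|<r$. Each value is therefore shared by at most $1+2rm/(aG)$ members of $I$. Consequently
$$\langle\pi,x\rangle\le2mq+2r|I|\le X_0,$$
a contradiction. ∎

#### B.2.2 Proof of Theorem 4.2

*Parameters.* Put $R=y^{\gamma_T}$. Since $1/3\le\gamma_T\le1$, we have $2\le y^{1/3}\le R\le\kappa$. Define
$$K=\min\{T-1,\lfloor\log_2\log_2R\rfloor\},\qquad z=R^{-2^{1-K}},\qquad \omega_k=\frac{sR^2}\kappa\,2^kz^{2^k}\quad(0\le k\le K).$$
From $2^K\le\log_2R$ we get $z\le1/4$. From $K\le T-1$ we get $R^3z\le R^{3-2^{2-T}}=y$. Hence
$$\omega_0\le\frac1{sR},\qquad \omega_{k+1}\le\frac{\omega_k}2,\qquad \omega_K=\frac{s2^K}\kappa\ge\frac1\kappa. \tag{10}$$

If $K<T-1$, then $\log_2R<2^{K+1}$, so $z>1/16$. In this case $\kappa\le s^2R^3$ also gives
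$$\log_2\kappa\le(3+2\log_2s)\log_2R\le4^s2^{K+1}.$$
So $\ell\le K+1+2s$, and $T\le s+\ell\le K+4s$. The inequality $T-K\le4s$ is trivial when $K=T-1$. In both cases,
$$h_k:=T-K+k+4\le(k+8)s.$$

Finally, put $m_k=\lceil1/\omega_{k-1}\rceil$ for $1\le k\le K+1$. Put $m_0=1$ if $K=T-1$, and $m_0=\lceil1/\omega_0\rceil$ otherwise.

*The instance.* There are disjoint families of tasks indexed by $k=0,\dots,K+1$, and family $k$ has $m_k$ members. For $k\le K$, apply Lemma 4.1 with parameters $(R,\omega_k,m_k,h_k)$ on a separate set of coordinates. This gives a function $H_k$ and a function $\Phi_i$ for each member $i$. For members of family $K+1$, put $\Phi_i=0$. Define
$$f_i(\theta)=\tfrac12\|\theta\|^2+\sum_{k=0}^KH_k(\theta)+\Phi_i(\theta)-c_i,$$
where $c_i$ is chosen so that $\min f_i=0$. Each $f_i$ is $1$-strongly convex, with smoothness at most $1+2\kappa/3\le\kappa$.

*The cost at the origin.* We bound the two terms of (3). By (10), $h_kR\omega_k\le(k+8)2^{-k}$. For $1\le k\le K$, the inequality $m_k\le2/\omega_{k-1}$ gives
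$$m_kR\sqrt{\frac{h_k\omega_k}\kappa}\le\frac{2\kappa}{sR^22^{k-1}z^{2^{k-1}}}\cdot\frac{\sqrt{k+8}\;sR^22^{k/2}z^{2^{k-1}}}{\kappa}=4\sqrt{k+8}\;2^{-k/2}.$$
For $k=0$, the same quantity is at most $\sqrt{8R/\kappa}\le\sqrt8$ if $K=T-1$, and at most $2\sqrt{8/z}\le8\sqrt8$ otherwise.

These bounds are summable, so $\sum_kH_k(0)\le C_0$ for an absolute constant $C_0$. It follows that $0\le c_i\le C_0$ and $\mathrm{OPT}\le F(0)\le C_0$.

*Counting the weights.* Let $w\in\Delta_n$ be $T$-valued. Since $|w|=1$, minimizing $f_w$ separates into the problems of Lemma 4.1, one for each family $k\le K$. Suppose that $\Phi_i(\theta_w)<R$ for all $i$. Let $u_k$ be the smallest weight in family $k$. Then $u_k\le1/m_k$, so $u_k\le\omega_{k-1}$ for $k\ge1$.

We claim that $u_k>\omega_k$ for $0\le k\le K$, and argue by downward induction. Assume the claim for all $l$ with $k<l\le K$. The $K-k$ weights $u_l\in(\omega_l,\omega_{l-1}]$ are then distinct. If two of these indices satisfy $l'\ge l+4$, then
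$$u_{l'}\le\omega_{l+3}\le\omega_l/8<u_l/8.$$
So at most four of these weights lie in $[u_k,8u_k]$. Hence $w$ takes at most $T-(K-k)+4=h_k$ values in that interval. If $u_k\le\omega_k$, Lemma 4.1 would give $\Phi_i(\theta_w)\ge R$ for some $i$. This proves the claim.

If $K<T-1$, the claim contradicts $u_0\le1/m_0\le\omega_0$. If $K=T-1$, it gives $T+1$ distinct weights $u_0>u_1>\dots>u_{K+1}$, which is again a contradiction.

Therefore $F(\theta_w)\ge R-C_0$ for every $T$-valued $w$. The theorem is trivial if $R\le C_0$. Otherwise $F(\theta_w)>0$, so the tasks have no common minimizer and $\mathrm{OPT}>0$. The ratio is then at least $R/C_0-1$. ∎

#### B.2.3 Proof of Proposition 4.3

*The instance.* Put $n=12T$, $g=(\kappa-1)/2\ge9.5$ and $\pi_i=2(n+i)/(n(3n+1))$. Then $\pi\in\Delta_n$ and $1/(2n)\le\pi_i\le1/9$. Distinct entries of $\pi$ differ by at least $1/(2n^2)$.

For $\tau\ge1$, let
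$$\psi_\tau(t)=\int_0^t\min\{1,(\xi+\tau+1)_+\}\,d\xi.$$
This function is convex and $1$-smooth. It satisfies $\psi_\tau(t)\ge t$, with equality for $t\ge-\tau$. Also $\psi_1\ge-3/2$ and $|\psi_\tau-\psi_{\tau'}|\le|\tau-\tau'|$. On $\mathbb R^n$, define
$$f_i(\theta)=3+\frac{\|\theta\|^2}{2g}+\psi_{\tau_i}(\theta_i)+\psi_1(-\langle\pi,\theta\rangle).$$
The condition number is at most $(1/g+2)/(1/g)=\kappa$.

If $\tau_i=1$, then $f_i\ge0$. If $\tau_i=g$, the value of $f_i$ at $-g(1-\pi_i)e_i$ is $3-g(1-\pi_i)^2/2<0$. The minimum is continuous in $\tau_i$, so we can choose $\tau_i\in[1,g]$ with $\min f_i=0$. Since $f_\pi\ge3$ and $F(0)=3$, we have $\mathrm{OPT}=3$.

*The bound.* Let $w\in\Delta_n$ be $T$-valued. Write $\theta=\theta_w$, $F(\theta)=3+\delta$ and $X=\langle\pi,\theta\rangle$. The ratio is $1+\delta/3$, so we may assume that $\delta\le1/8$.

For every $i$ we have $\theta_i+\psi_1(-X)\le\delta$, and hence $\theta_i\le X+\delta$. Averaging the first inequality with weights $\pi$ gives $X+\psi_1(-X)\le1/8$. The left side is nondecreasing in $X$ and equals $(X-1)^2/2$ on $[1,2]$. Thus $X\le3/2$, and $\sigma:=\psi_1'(-X)\ge1/2$.

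Stationarity reads
$$\theta_i/g+w_i\psi_{\tau_i}'(\theta_i)=\sigma\pi_i. \tag{11}$$
If $X\le1$, then $\sigma=1$, and summing (11) gives $\sum_i\theta_i\ge0$. This implies $X+\delta\ge0$, which also holds when $X>1$.

The numbers $\xi_i=X+\delta-\theta_i$ are nonnegative and satisfy $\sum_i\pi_i\xi_i=\delta$. Therefore $\sum_i\xi_i\le2n\delta$, and at least $n/2>T$ indices have $\xi_i\le4\delta$. For these indices $\theta_i\ge-1/2$, so $\psi'_{\tau_i}(\theta_i)=1$. Two of them, say $i$ and $j$, have the same weight. By (11),
$$4\delta\ge|\theta_i-\theta_j|=g\sigma|\pi_i-\pi_j|\ge\frac g{4n^2}.$$
Hence $\delta/3\ge(\kappa-1)/(13824\,T^2)\ge\kappa/(15000\,T^2)$. ∎

### B.3 Matching the Bounds

#### B.3.1 Proof of Theorem 2.1

*Upper bound.* Normalize as in Appendix B.1.

If $T=1$, take $w$ uniform. Then $\frac12\|\theta_w-\theta^*\|^2\le f_w(\theta^*)-v(w)\le1$, and (7) gives $F(\theta_w)\le(1+\sqrt\kappa)^2\le4\kappa$.

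If $T\ge2$ and $s=1$, take $R=\kappa^{\gamma_T}$, $J=T-1$, $b=1$ and the rungs (6). They satisfy
$$a_1=R/\kappa,\qquad a_{j+1}=R\sqrt{a_j/\kappa}\le R^2/\kappa,\qquad Ra_J=1.$$
Theorem 3.1 gives $\rho\le12\kappa^{\gamma_T}=12y^{\gamma_T}$.

If $s\ge2$, take $b=\lfloor s/2\rfloor\ge s/3$, $R=\max\{2,(\kappa/b^2)^{1/3}\}$ and $J=\ell+b$. Use (6) for $1\le j\le\ell$, and put $a_{\ell+k}=kR^2/\kappa$ for $1\le k\le b$. Since $1<R\le\kappa^{1/3}$ and $2^\ell\ge\log_2\kappa$,
$$R^2/(2\kappa)\le a_\ell<R^2/\kappa.$$
Thus the step conditions in (2) hold for $j\ge\ell$ as well. Also $bRa_J=b^2R^3/\kappa\ge1$ and $J+b\le T$. Theorem 3.1 gives
$$\rho\le12\max\{2,(9y)^{1/3}\}.$$
Because $\gamma_T\ge1/3$, this proves the bound when $y\ge1/75$.

If $y<1/75$, then $T\ge s>\sqrt{75\kappa}$. Apply Theorem 3.2 with $b=\lfloor T/3\rfloor\ge T/5\ge\sqrt{3\kappa}$. It gives $\rho-1\le75\kappa/T^2\le75y$.

*Lower bound.* Let $y_0=\max\{8,(4C_0)^3\}$. If $y\ge y_0$, Theorem 4.2 gives $\rho-1\ge y^{\gamma_T}/(2C_0)$.

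If $y<y_0$, then $\ell\le\sqrt\kappa\le s\sqrt{y_0}$, so $T\le(1+\sqrt{y_0})s$. Hence $\min\{1,\kappa/T^2\}$ is at least an absolute constant times $y$, and Proposition 4.3 completes the proof. ∎

#### B.3.2 Proof of Corollary 2.2

By Theorem 3.2, $3\lceil\sqrt{3\kappa/\epsilon}\rceil$ groups suffice for $\rho_{\max}$, and hence for $\rho$.

Conversely, suppose that $\rho(T,\kappa)\le1+\epsilon$. Theorem 2.1 gives $c\min\{y,y^{1/3}\}\le\epsilon$. Since $\epsilon\le1$, this implies $y=O(\epsilon)$. Therefore $T\ge s=\Omega(\sqrt{\kappa/\epsilon})$. ∎

#### B.3.3 Proof of Proposition 5.2

With $T$ overlapping groups, minimax duality again writes the solution as $\theta_w$. The weight $w_i$ depends only on which groups contain $i$, so $w$ is $2^T$-valued. Corollary 2.2 gives $2^T=\Omega(\sqrt{\kappa/\epsilon})$. Together with $T\ge1$, this proves the lower bound.

For the upper bound, normalize as in Appendix B.1 and put $k=\lceil2\log_2(6\kappa/\epsilon)\rceil$. Round each $\lambda_i^*$, independently and without bias, to an adjacent multiple of $2^{-k}$. The variance is at most $2^{-k}\lambda_i^*$. Let $W$ and $\bar w$ be given by Lemma B.1.

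For $0\le j\le k$, let $S_j$ contain the tasks $i$ for which the $j$th binary digit of the integer $2^kW_i$ is one. Discard empty sets. Then $f_{\bar w}$ is a convex combination of the risks $f_{S_j}$. The minimax solution $\hat\theta$ for these groups therefore satisfies $f_{\bar w}(\hat\theta)\le1$.

Lemma B.1 now gives $\|\hat\theta-\theta^*\|\le2\sqrt{2\kappa2^{-k}}$. By (7),
$$F(\hat\theta)\le\big(1+2\kappa2^{-k/2}\big)^2\le(1+\epsilon/3)^2\le1+\epsilon.$$
This uses at most $k+1$ groups. ∎

## C Example for Remark 4.4

Let $\kappa\ge20$, and fix a partition of $n\ge\kappa T$ tasks into at most $T$ groups. Some task $i_0$ lies in a group of size at least $\kappa$. Every $w\in\Delta_n$ that is constant on groups has $w_{i_0}\le1/\kappa$.

Apply Lemma 4.1 with $m=h=1$, $\omega=1/\kappa$ and $R=\kappa$, so that $H(0)\le2C_1$. Let
$$f_i=\tfrac12\|\cdot\|^2+H+\mathbf 1\{i=i_0\}\,\Phi_1-c_i,$$
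where $c_i\in[0,2C_1]$ makes the minimum zero. Then $\mathrm{OPT}\le2C_1$, while $F(\theta_w)\ge\kappa-2C_1$ for every such $w$. The ratio is therefore $\Omega(\kappa)$ for $\kappa\ge4C_1$. For smaller $\kappa$, the claim holds because every ratio is at least one. Uniform weights give ratio at most $4\kappa$, by Appendix B.3.1.

## D Limitation

Our criterion is the worst-case risk before fine-tuning. It controls the sample complexity upper bound in [1], but we do not prove lower bounds on sample complexity. The Lipschitz and boundedness assumptions of [1] hold for our examples on bounded parameter sets, with constants that depend on the example.

The upper bounds use population risks and exact optimization, and Algorithm 1 assumes that $\mathrm{OPT}$ is known. They show that good groups exist, without bounding the cost of learning them from data.

All our lower bounds apply to the unmodified minimax loss. We match them for that loss when $T=1$ and when $T\ge3\lceil\sqrt{3\kappa}\rceil$. In between, the matching upper bound uses chosen group weights or the shifts of Remark 3.3, and the order of $\rho_{\max}$ remains open.
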